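\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
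\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\psum}{\sideset{}{'}\sum}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{Cone and Disk Densities Under an Unrestricted Elliptical Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cone and disk densities of Le and Kendall are obtained for non central elliptical landmarks with an arbitrary positive definite scatter matrix, not necessarily a Kronecker product, and an arbitrary measurable generator. The series involve only zonal polynomials and scalar integrals of the generator. The disk series converges almost everywhere for every generator, and both series converge geometrically for analytic generators. In a fixed dimension, the zonal coefficients are computed in time polynomial in the degree and in the number of landmarks. Explicit uniform bounds on the relative error are given for the Gaussian and Student disk densities. For planar figures, we also find exactly which parameters the Gaussian cone density identifies.
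\end{abstract}

\section{Introduction and the averaging principle}

Exact distributions in statistical shape analysis were first found for Gaussian landmarks, see \citet{DM91} and \citet{GM93}, and were later carried over to elliptical laws. In the approach of \citet{LK93}, a figure $\bX:N\times K$ of $N$ landmarks in $K$ dimensions is reduced by the steps
$$
 \mathbf{L}\bX=\bY=\bV'\bD\bH=r\bV'\bW\bH .
$$
The Helmert submatrix $\mathbf{L}:(N-1)\times N$ removes translation, $\bV'\bD\bH$ is the singular value decomposition (SVD) of $\bY$, and $r=\|\bY\|$ is the Frobenius norm. The densities of $\bD$ and $\bW=\bD/r$ are termed the cone and disk densities.

\citet[Theorems 2.2 and 2.3]{DC10} studied both densities in a non central, non isotropic elliptical model with generator $h$. Their cone density is a series in the invariant polynomials of \citet{Da80}, weighted by the derivatives of $h$ at the noncentrality $\omega$. The same expansion was obtained over the normed division algebras by \citet{DG10}. These are the most general elliptical formulae known to us, and they leave three difficulties.

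The first is the covariance. The scatter matrix must be a Kronecker product $\bTh\otimes\bSig$, and the densities obtained are those of the whitened figure $\bX\bTh^{-1/2}$. Whitening changes the singular values and requires $\bTh$ to be known.

The second is the generator, which must be represented by its Taylor series. For the Student law with $\nu$ degrees of freedom, zero mean and identity scatter, the cone series diverges when $\tr\bD^2>\nu$. For a Pearson type II generator, supported on $[0,1]$, every term of both series vanishes when $\omega>1$.

The third is computation. \citet{DC10} regard the invariant polynomials of large degree as out of reach, and so fit only isotropic models. Their disk density also retains an integral over a Stiefel manifold, and is stated for even $(N-1)K$.

This paper removes all three difficulties. We allow $\vect\bX$ to have any elliptical density, so that $\by=\vect\bY$ has one as well. Since no structure is imposed on the scatter matrix, we may transpose $\bY$ if necessary and take it to be $m\times n$, where
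$$
 m=\max(N-1,K),\qquad n=\min(N-1,K),\qquad M=mn .
$$
Explicitly, the density of $\by$ is
\begin{equation}\label{eq:model}
 |\bPsi|^{-1/2}h(Q),\qquad Q=(\by-\by_0)'\bPsi^{-1}(\by-\by_0),\qquad \by_0=\vect\bmu .
\end{equation}
Here $\bmu:m\times n$ is arbitrary, $\bPsi:M\times M$ is positive definite, and the generator is any Borel function $h\geq0$ with $\int_0^\infty q^{M/2-1}h(q)\,dq=\Gamma(M/2)/\pi^{M/2}$. Up to transposition, the whitened model is the case $\bPsi=\bI_K\otimes\bSig$.

Let $\alpha$ and $\beta$ be the largest and smallest eigenvalues of $\bPsi^{-1}$, and put
\begin{equation}\label{eq:Bc}
 \chi=\frac{\alpha}{\beta},\quad \omega=\by_0'\bPsi^{-1}\by_0,\quad
 \bB=\bI_M-\frac{\bPsi^{-1}}{\alpha},\quad \bc=\frac{\bPsi^{-1}\by_0}{\sqrt\alpha}.
\end{equation}
Then $\mathbf{0}\leq\bB\leq(1-1/\chi)\bI_M$, $\|\bc\|^2\leq\omega$ and
\begin{equation}\label{eq:Q}
 Q=\omega+\alpha\|\by\|^2-\alpha\,\by'\bB\by-2\sqrt\alpha\,\bc'\by .
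\end{equation}

Our principle is to average over $\bV$ and $\bH$ together, and to do so before the generator enters. The averaged powers of $\by'\bB\by$ and $\bc'\by$ can be read from one elementary function of an $n\times n$ matrix, however many landmarks there are. Moreover, $Q$ stays in a compact interval when $\bD$ is fixed, so $h$ can be expanded there in Chebyshev polynomials, with no derivatives. For the disk density, integration over size smooths $h$ enough to give convergence for every generator.

Several ingredients have predecessors. The shift defining $\bB$ goes back to \citet{Ru62} and \citet{Kh66}. In the separable Gaussian case, \citet{Ha69} already expanded non central latent root densities in zonal polynomials, with special polynomials of the parameters as coefficients. \citet{KPW13} use the link between Stiefel integrals and Gaussian quadratic forms for saddlepoint approximation, and \citet{CK15} express Stiefel averages by invariant differential operators. Lemma \ref{lem:mom} is related to both ideas. Lemma \ref{lem:rec} runs the short recursion of \citet{HKW14} over a polynomial ring. See also \citet{BR24} for truncation bounds on the matrix Bingham and Langevin constants, and \citet{Wa25} for Gaussian matrices with certain structured non separable covariances. Our contribution is the density formulae for the whole of model (\ref{eq:model}), together with their convergence, error bounds and cost.

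Section \ref{sec:main} derives the cone and disk densities and then specialises them to normal scale mixtures. Section \ref{sec:central} treats the central case, and Section \ref{sec:planar} treats planar figures.

\section{Cone and disk densities via the SVD}\label{sec:main}

We first recall the change of variables. For $\bD=\diag(D_1,\dots,D_n)$, let $\langle\psi\rangle_{\bD}$ be the mean of $\psi(\bV'\bD\bH)$, where $\bV:n\times m$ and $\bH:n\times n$ are independent uniform matrices with orthonormal rows. The cone $D_1>\dots>D_n>0$ carries Lebesgue measure $(d\bD)$. The disk is its intersection with the unit sphere and carries surface measure $(d\bW)$. Statements about the disk assume $n\geq2$, since otherwise it is a point.

\begin{lem}\label{lem:jac}
Let
$$
 J(\bD)=\frac{2^n\pi^{n(m+n)/2}}{\Gamma_n[\frac12m]\,\Gamma_n[\frac12n]}\,
 |\bD|^{m-n}\prod_{i<j}(D_i^2-D_j^2).
$$
The integral of a Borel function $\psi\geq0$ over $\mathbb{R}^M$ is $\int J(\bD)\langle\psi\rangle_{\bD}(d\bD)$, and its integral over the unit sphere is $\int J(\bW)\langle\psi\rangle_{\bW}(d\bW)$.
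\end{lem}

\begin{proof}
The first formula is the Jacobian of the SVD, see \citet{DGM97}. The second follows by polar coordinates, because $J$ is homogeneous of degree $M-n$.
\end{proof}

Pointwise statements will therefore refer to the following versions of the two densities:
\begin{equation}\label{eq:versions}
 f_{\bD}(\bD)=\frac{J(\bD)}{|\bPsi|^{1/2}}\langle h(Q)\rangle_{\bD},\qquad
 f_{\bW}(\bW)=\int_0^\infty f_{\bD}(r\bW)\,r^{n-1}dr .
\end{equation}

For a symmetric matrix $\bT:n\times n$, put $\tT=\bT\otimes\bI_m$ and expand
\begin{equation}\label{eq:Phi}
 \Phi(\bT,\xi)=\frac{\exp\{\xi\,\bc'(\bI-\tT\bB)^{-1}\tT\bc\}}{|\bI-\tT\bB|^{1/2}}
 =\sum_{l,t\geq0}\xi^t\phi_{l,t}(\bT),
\end{equation}
where $\phi_{l,t}$ is homogeneous of degree $l+t$. Let $\partial$ be the matrix with entries $\frac12(1+\delta_{ij})\partial/\partial T_{ij}$, and define
\begin{equation}\label{eq:Z}
 Z_{l,t}(\bS)=\sum_{\kappa\vdash l+t}
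 \frac{C_\kappa(\partial)\phi_{l,t}}{(l+t)!\,(\frac12m)_\kappa}\,
 \frac{C_\kappa(\bS)}{C_\kappa(\bI_n)} .
\end{equation}
Partitions $\kappa=(k_1,\dots,k_n)$ have at most $n$ parts, $C_\kappa$ is the zonal polynomial, and $(a)_\kappa=\prod_i(a-\frac12(i-1))_{k_i}$. Each $C_\kappa(\partial)\phi_{l,t}$ is a number. The next two lemmas hold for every symmetric $\bB$ and every $\bc$. The theorems use the values (\ref{eq:Bc}).

\begin{lem}\label{lem:mom}
For all $l,t\geq0$,
$$
 \big\langle(\by'\bB\by)^l(2\bc'\by)^{2t}\big\rangle_{\bD}=l!\,(2t)!\,Z_{l,t}(\bD^2).
$$
The corresponding means with an odd power of $\bc'\by$ are zero.
\end{lem}

\begin{proof}
The last assertion follows from the symmetry $\by\mapsto-\by$. Put $k=l+t$ and $P=(\by'\bB\by)^l(2\bc'\by)^{2t}/(l!(2t)!)$. Then $\langle P\rangle_{\bD}$ is a homogeneous polynomial of degree $2k$ in $D_1,\dots,D_n$. It is invariant under permutations and sign changes, as these can be absorbed in $\bV$ and $\bH$. Hence
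$$
 \langle P\rangle_{\bD}=\sum_{\kappa\vdash k}b_\kappa C_\kappa(\bD^2)
$$
for some numbers $b_\kappa$.

To find them, take $\bT>\mathbf{0}$ and let $E_{\bT}$ denote expectation when the rows of $\bY$ are independent $\mathcal{N}_n(\mathbf{0},\bT/2)$. For small $\epsilon\neq0$, completing the square gives
$$
 E_{\bT}\exp(\epsilon\,\by'\bB\by+2\eta\,\bc'\by)=\Phi(\epsilon\bT,\eta^2/\epsilon)
 =\sum_{l,t}\epsilon^l\eta^{2t}\phi_{l,t}(\bT).
$$
Thus $E_{\bT}P=\phi_{l,t}(\bT)$.

Let $\bU\in O(m)$ and $\bH\in O(n)$ be uniform, independent of each other and of $\bY$. We compute the mean of $P(\bU\bY\bH)$ in two ways, conditioning first on $(\bU,\bH)$ and then on $\bY$. The Wishart moments $E_{\bT}C_\kappa(\bY'\bY)=(\frac12m)_\kappa C_\kappa(\bT)$ \citep[Theorem 7.2.7]{Mu82} give
\begin{equation}\label{eq:avg}
 \int_{O(n)}\phi_{l,t}(\bH'\bT\bH)(d\bH)
 =\sum_{\kappa\vdash k}b_\kappa\,(\tfrac12m)_\kappa\,C_\kappa(\bT),
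\end{equation}
where $(d\bH)$ is normalised Haar measure. Both sides are polynomials, so this holds for all symmetric $\bT$.

By \citet[Theorem 7.2.5]{Mu82},
$$
 \int_{O(n)}\etr(\bS\bH'\bT\bH)(d\bH)
 =\sum_\lambda\frac{C_\lambda(\bS)C_\lambda(\bT)}{|\lambda|!\,C_\lambda(\bI_n)} .
$$
Applying $C_\kappa(\partial)$ at $\bT=\mathbf{0}$ turns the left side into $C_\kappa(\bS)$. Therefore $C_\kappa(\partial)C_\lambda=k!\,C_\kappa(\bI_n)\delta_{\kappa\lambda}$ for $\lambda\vdash k$. The operator $C_\kappa(\partial)$ commutes with orthogonal conjugation, so applying it to (\ref{eq:avg}) yields
$$
 C_\kappa(\partial)\phi_{l,t}=b_\kappa\,(\tfrac12m)_\kappa\,k!\,C_\kappa(\bI_n).
$$
These are the coefficients in (\ref{eq:Z}).
\end{proof}

\begin{lem}\label{lem:rec}
Put $\phi_k=\sum_{t\leq k}\xi^t\phi_{k-t,t}$. Starting from $\phi_0=1$, $\bG_0=\bI_M$ and $\bv_0=\mathbf{0}$, these polynomials are given by
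\begin{align*}
 \bv_k&=\bG_{k-1}\tT\bc+\tT\bB\bv_{k-1},\\
 k\phi_k&=\tfrac12\tr(\tT\bB\bG_{k-1})+\xi\,\bc'\bv_k,\\
 \bG_k&=\phi_k\bI_M+\tT\bB\bG_{k-1}.
\end{align*}
Fix $n$ and let $d=n(n+1)/2$. All $Z_{l,t}$ with $l+t\leq p$ are obtained in $O(M^3p^{d+1}+p^{d+n})$ arithmetic operations from a table of zonal polynomials. The table does not depend on the model and costs $p^{O(1)}$ operations.
\end{lem}

\begin{proof}
The part of degree $i$ of $\log\Phi$ is $\frac1{2i}\tr(\tT\bB)^i+\xi\bc'(\tT\bB)^{i-1}\tT\bc$. Differentiating $\Phi(\epsilon\bT,\xi)$ in $\epsilon$ gives
$$
 k\phi_k=\sum_{i=1}^k\Big\{\tfrac12\tr(\tT\bB)^i+i\xi\,\bc'(\tT\bB)^{i-1}\tT\bc\Big\}\phi_{k-i}.
$$
The recursion follows on setting
$$
 \bG_k=\sum_{i=0}^k(\tT\bB)^i\phi_{k-i},\qquad
 \bv_k=\sum_{i=1}^ki(\tT\bB)^{i-1}\tT\bc\,\phi_{k-i}.
$$

At step $k$, each entry is homogeneous of degree $k$ in the $d$ entries of $\bT$ and has degree at most $k$ in $\xi$. It thus has $O(k^d)$ coefficients. The step multiplies these entries only by linear forms, and so costs $O(M^3k^d)$. Each of the $O(p^{n+1})$ numbers $C_\kappa(\partial)\phi_{l,t}$ is a weighted scalar product of two lists of $O(p^{d-1})$ coefficients. This proves the operation count.

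For the table, the recurrence of \citet{Ja68} gives $C_\kappa$ in the monomial symmetric functions of $n$ variables. A triangular change of basis expresses it in the elementary symmetric functions, which are sums of principal minors of $\bT$. All spaces involved have dimension $p^{O(1)}$.
\end{proof}

To pass from polynomials to general functions we need a summation lemma. Write $T_j(\cos\theta)=\cos j\theta$ for the Chebyshev polynomials. A prime on a sum halves the term $j=0$. A function of bounded variation on a closed interval is called normalised if at each point it equals the mean of its one-sided limits, or its only one-sided limit at an endpoint.

\begin{lem}\label{lem:sum}
Let $\mathcal{R}$ be a measurable subset of the cone or disk. Let $\lambda_{\bP}$, $\bP\in\mathcal{R}$, be a measurable family of finite measures on $[-1,1]$ such that, for a constant $C$ and all Borel sets $E$,
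\begin{equation}\label{eq:dom}
 \int_{\mathcal{R}}\lambda_{\bP}(E)(d\bP)\leq C\int_E\frac{dx}{\sqrt{1-x^2}} .
\end{equation}
Let $F$ be Borel with $F(\cos\theta)\in L^s(0,\pi)$, $1\leq s<\infty$, and let $F_j=\frac2\pi\int_0^\pi F(\cos\theta)\cos j\theta\,d\theta$. Then
$$
 \int F\,d\lambda_{\bP}=\psum_{j\geq0}F_j\int T_j\,d\lambda_{\bP}
$$
in the following senses.
\begin{enumerate}
\item[(a)] The Ces\`aro means converge in $L^1(\mathcal{R})$.
\item[(b)] If $s>1$, the series converges almost everywhere and in $L^1(\mathcal{R})$.
\item[(c)] If $F$ is normalised and of bounded variation, it converges everywhere.
\item[(d)] The remainder after $j=p$ is at most $\epsilon_p\lambda_{\bP}([-1,1])$ in modulus, where $\epsilon_p=O(p^{-1/2}\log p)$ if $F$ is H\"older of order $\frac12$. One may take $\epsilon_p=2A\rho^{-p}/(\rho-1)$ if $F$ is analytic, with $|F|\leq A$, inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho>1$.
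\end{enumerate}
\end{lem}

\begin{proof}
Let $S_p=\sum'_{j\leq p}F_jT_j$, so that $S_p(\cos\theta)$ is a Fourier partial sum of $F(\cos\theta)$. The Ces\`aro means of a Fourier series converge in $L^1$, and (\ref{eq:dom}) transfers this to (a).

For $s>1$, the theorem of \citet{Ca66} and \citet{Hu68} states that $S_p\to F$ outside a null set $E$, and that $S^*=\sup_p|S_p|$ satisfies $S^*(\cos\theta)\in L^s$. By (\ref{eq:dom}), $\lambda_{\bP}(E)=0$ for almost every $\bP$, and $\bP\mapsto\int S^*d\lambda_{\bP}$ is integrable. Dominated convergence, first in $x$ and then in $\bP$, gives (b).

In case (c), the $S_p$ are uniformly bounded and converge to $F$ at every point. The quantities $\epsilon_p$ in (d) are the classical bounds on $\sup|F-S_p|$. See \citet[Chapters II and III]{Zy59} and \citet[Theorem 8.2]{Tr13}.
\end{proof}

We can now state the first main result. Let $\bD_\mu$ be the diagonal matrix of the decreasingly ordered singular values of $\bmu$. For $0\leq u<v$, put
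$$
 \mathcal{D}_{u,v}=\big\{\bD:\ u\leq\beta\|\bD-\bD_\mu\|^2,\ \ \alpha\|\bD+\bD_\mu\|^2\leq v\big\}.
$$
Every $\bD\neq\bD_\mu$ belongs to this set for all small $u>0$ and large $v$.

\begin{thm}\label{th:cone}
Let
$$
 P_j(q)=T_j\Big(\frac{2q-u-v}{v-u}\Big),\qquad
 h_j=\frac2\pi\int_u^v\frac{h(q)P_j(q)}{\sqrt{(q-u)(v-q)}}\,dq .
$$
Under model (\ref{eq:model}), the cone density on $\mathcal{D}_{u,v}$ is
\begin{equation}\label{eq:cone}
 f_{\bD}(\bD)=\frac{J(\bD)}{|\bPsi|^{1/2}}\psum_{j\geq0}h_j
 \sum_{l+2t\leq j}(-1)^lP_j^{(l+2t)}(\omega+\alpha\tr\bD^2)\,Z_{l,t}(\alpha\bD^2),
\end{equation}
in the following senses.
\begin{enumerate}
\item For every generator and almost every pair $(u,v)$, the $h_j$ exist and the Ces\`aro means converge in $L^1(\mathcal{D}_{u,v})$.
\item If $h\in L^s_{\rm loc}(0,\infty)$ for some $s>1$, then for almost every $(u,v)$ the series converges almost everywhere and in $L^1(\mathcal{D}_{u,v})$.
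\item If $h$ is normalised and of bounded variation on $[u,v]$, it converges at every point.
\item If $h$ is real analytic on $[u,v]$, the remainder after $j=p$ is at most $2AJ(\bD)|\bPsi|^{-1/2}\rho^{-p}/(\rho-1)$ in modulus. Here $A$ and $\rho>1$ are as in Lemma \ref{lem:sum} for $F(x)=h(\frac{u+v}2+\frac{v-u}2x)$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\bY$ has singular values $\bD$, von Neumann's trace inequality gives $|\tr\bY'\bmu|\leq\tr\bD\bD_\mu$. Hence
$$
 \beta\|\bD-\bD_\mu\|^2\leq Q\leq\alpha\|\bD+\bD_\mu\|^2 .
$$
For $\bD\in\mathcal{D}_{u,v}$, the variable $x=(2Q-u-v)/(v-u)$ therefore lies in $[-1,1]$. Define
$$
 \lambda_{\bD}(E)=J(\bD)|\bPsi|^{-1/2}\langle 1_E(x)\rangle_{\bD}.
$$
With $F$ as in item 4, we have $f_{\bD}(\bD)=\int F\,d\lambda_{\bD}$.

Let $E'\subset[u,v]$ correspond to $E\subset[-1,1]$. By Lemma \ref{lem:jac},
$$
 \int_{\mathcal{D}_{u,v}}\lambda_{\bD}(E)(d\bD)\leq|\bPsi|^{-1/2}\int_{Q\in E'}d\by
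 =\frac{\pi^{M/2}}{\Gamma(M/2)}\int_{E'}q^{M/2-1}dq .
$$
Since $q^{M/2-1}\leq v^{M/2}\{(q-u)(v-q)\}^{-1/2}$ on $(u,v)$, condition (\ref{eq:dom}) holds.

Next, substitute (\ref{eq:Q}) in the polynomial $P_j$ and expand about $\omega+\alpha\tr\bD^2$. Lemma \ref{lem:mom} shows that $\langle P_j(Q)\rangle_{\bD}$ is the inner sum of (\ref{eq:cone}).

Finally,
$$
 \int_0^\pi F(\cos\theta)^s\,d\theta=\int_u^v\frac{h(q)^s\,dq}{\sqrt{(q-u)(v-q)}} .
$$
For $0<u_0<v_0$, the integral of this quantity over $u_0<u<v<v_0$ is at most $4v_0\int_{u_0}^{v_0}h^s$. It is thus finite for almost every pair whenever $h\in L^s_{\rm loc}(0,\infty)$, and every generator has this property for $s=1$. The four assertions follow from Lemma \ref{lem:sum}.
\end{proof}

Item 4, with $u>0$, covers the Kotz, Pearson VII, Bessel, logistic and power exponential families. Item 2 covers every Pearson II law, and item 3 covers the bounded ones.

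The lemmas also evaluate the earlier series. In \citet[Theorem 2.2]{DC10}, the sum of all invariant polynomial terms of bidegree $(l,t)$, without the factor $h^{(2t+l)}(\omega)$, arises as the mean of
$$
 \frac{(\by'\bPsi^{-1}\by)^l(2\by_0'\bPsi^{-1}\by)^{2t}}{l!\,(2t)!}.
$$
It is therefore $Z_{l,t}(\bD^2)$ for the pair $(\bB,\bc)=(\bPsi^{-1},\bPsi^{-1}\by_0)$. Lemma \ref{lem:rec} computes it without constructing any invariant polynomial.

We turn to the disk, and assume $\omega>0$ in the next lemma and theorem. The generator will enter through the even function
\begin{equation}\label{eq:g}
 g(x)=\frac12\int_{-\infty}^\infty|w+\sqrt\omega\,x|^{M-1}\,h\big(w^2+\omega(1-x^2)\big)\,dw,
 \qquad|x|\leq1 .
\end{equation}

\begin{lem}\label{lem:g}
\begin{enumerate}
\item For every generator, $g(\tau\cos\theta)\in L^{3/2}(0,\pi)$ for almost every $\tau\in(0,1)$.
\item If $0<\tau\leq1$ and $h$ is bounded on $[\omega(1-\tau^2),2\omega]$, then $g$ is H\"older of order $\frac12$ on $[-\tau,\tau]$.
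\item If $h$ is real analytic on that closed interval, then $g$ is real analytic on $[-\tau,\tau]$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $q_x=\omega(1-x^2)$ and $w=\sqrt{q-q_x}$. Then
$$
 g(x)=\frac14\int_{q_x}^\infty\frac{b(x,w)}{w}\,h(q)\,dq,\qquad
 b(x,w)=|w+\sqrt\omega x|^{M-1}+|w-\sqrt\omega x|^{M-1}.
$$
Write $g=g_-+g_+$ for the contributions of $q\leq2\omega$ and $q>2\omega$.

For $q>2\omega$ the absolute values can be dropped. On the complex rectangle $|\operatorname{Re}x|<2$, $|\operatorname{Im}x|<\frac12$ we then have $\operatorname{Re}w^2\geq\frac38q$ and $|w|^2=O(q)$. So $b/w$ is holomorphic there and is uniformly $O(q^{M/2-1})$. The normalisation of $h$ shows that $g_+$ is holomorphic on the rectangle. It remains to treat $g_-$.

1. For $q\leq2\omega$ we have $b\leq C(w+|x|)$, since $M\geq2$. Hence $b/w\leq C(1+|x|/w)$. For fixed $q$, the substitution $w\,dw=\omega x\,dx$ gives
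$$
 \int_{|x|\leq1,\ q_x<q}\Big(\frac{|x|}{w}\Big)^{3/2}dx
 \leq\frac2\omega\int_0^{\sqrt{2\omega}}w^{-1/2}dw .
$$
The bound is finite and does not depend on $q$. For each $\tau_0<1$, Minkowski's integral inequality now yields
$$
 \|g_-\|_{L^{3/2}(-\tau_0,\tau_0)}\leq C\int_{q_{\tau_0}}^{2\omega}h(q)\,dq<\infty .
$$
The assertion follows from Tonelli's theorem, because
$$
 \int_0^{\tau_0}\tau\int_0^\pi g(\tau\cos\theta)^{3/2}d\theta\,d\tau
 =\int_{-\tau_0}^{\tau_0}g(x)^{3/2}\sqrt{\tau_0^2-x^2}\,dx<\infty .
$$

2. Let $0\leq x_1<x_2\leq\tau$ and $\epsilon=x_2-x_1$, and let $w_i,b_i$ be the values of $w,b$ at $x_i$. The interval $(q_{x_2},q_{x_1})$ has length at most $2\omega\epsilon$, so it contributes $O(\sqrt\epsilon)$ to $g_-(x_2)$. On $(q_{x_1},2\omega)$ we have $0\leq w_2-w_1\leq\sqrt{2\omega\epsilon}$. As $b$ is Lipschitz on bounded sets,
$$
 \Big|\frac{b_1}{w_1}-\frac{b_2}{w_2}\Big|
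 \leq C\Big(\frac1{w_1}-\frac1{w_2}\Big)+\frac{C\sqrt\epsilon}{w_2}.
$$
A primitive of $1/w_i$ in $q$ is $2w_i$, so the right side has integral $O(\sqrt\epsilon)$. Evenness extends the estimate to $[-\tau,\tau]$.

3. Put $s(x)=\sqrt\omega\,(x+\sqrt{1+x^2})$. By (\ref{eq:g}), $g_-$ is the even part of
$$
 s(x)^M\int_0^1\sigma^{M-1}h\big(\sigma^2s(x)^2-2\sqrt\omega\,x\,\sigma s(x)+\omega\big)\,d\sigma .
$$
For $(x,\sigma)\in[-\tau,\tau]\times[0,1]$, the argument of $h$ lies in $[q_\tau,2\omega]$. The integrand is thus analytic near this compact set, and the integral is analytic in $x$.
\end{proof}

Let $\bW_\mu=\bD_\mu/\|\bmu\|$ and, for $0<\tau\leq1$,
$$
 \mathcal{W}_\tau=\big\{\bW:\ 1-(\tr\bW\bW_\mu)^2\geq\chi(1-\tau^2)\big\}.
$$
The set $\mathcal{W}_1$ is the whole disk, and every $\bW\neq\bW_\mu$ lies in $\mathcal{W}_\tau$ for all $\tau$ near 1. The second main result follows.

\begin{thm}\label{th:disk}
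Let $g_j=\frac2\pi\int_0^\pi g(\tau\cos\theta)\cos2j\theta\,d\theta$. Under model (\ref{eq:model}) with $\bmu\neq\mathbf{0}$, the disk density on $\mathcal{W}_\tau$ is
\begin{equation}\label{eq:disk}
 f_{\bW}(\bW)=\frac{J(\bW)}{|\alpha\bPsi|^{1/2}}\psum_{j\geq0}(-1)^jg_j
 \sum_{t=0}^j\frac{(-j)_t(j)_t}{(\omega\tau^2)^t}
 \sum_{l\geq0}\big(\tfrac M2+t\big)_l\,Z_{l,t}(\bW^2),
\end{equation}
in the following senses.
\begin{enumerate}
\item For every generator and almost every $\tau\in(0,1)$, the series converges almost everywhere and in $L^1(\mathcal{W}_\tau)$.
\item If $h$ is bounded on $[\omega(1-\tau^2),2\omega]$, it converges uniformly, with remainder $O(p^{-1/2}\log p)$ after $j=p$.
\item If $h$ is real analytic on that interval, the remainder is $O(\rho^{-p})$ for some $\rho>1$.
\end{enumerate}
The sums over $l$ always converge geometrically. Restricting them to $l\leq p'$ changes the partial sum over $j\leq p$ by at most
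\begin{equation}\label{eq:inner}
 \frac{J(\bW)}{|\alpha\bPsi|^{1/2}}\,(2\chi)^{M/2}e^{-p'/(2\chi)}\sum_{j\leq p}10^j|g_j| .
\end{equation}
\end{thm}

\begin{proof}
For a unit vector $\bz\in\mathbb{R}^M$, put
$$
 a=1-\bz'\bB\bz=\bz'(\alpha\bPsi)^{-1}\bz\in[1/\chi,1],\qquad
 x=\frac{\bc'\bz}{\sqrt{\omega a}} .
$$
By (\ref{eq:Q}),
$$
 Q(r\bz)=(r\sqrt{\alpha a}-\sqrt\omega\,x)^2+\omega(1-x^2).
$$
Insert this in (\ref{eq:versions}) and symmetrise under $\bz\mapsto-\bz$. The result is
\begin{equation}\label{eq:diskavg}
 f_{\bW}(\bW)=J(\bW)|\alpha\bPsi|^{-1/2}\big\langle a^{-M/2}g(x)\big\rangle_{\bW}.
\end{equation}

If $\bz$ has singular values $\bW$, von Neumann's inequality gives
$$
 \omega(1-x^2)=\min_{r\in\mathbb{R}}Q(r\bz)\geq\beta\min_{r\in\mathbb{R}}\|r\bz-\by_0\|^2
 \geq\beta\|\bmu\|^2\{1-(\tr\bW\bW_\mu)^2\}.
$$
As $\omega\leq\alpha\|\bmu\|^2$, it follows that $|x|\leq\tau$ when $\bW\in\mathcal{W}_\tau$. We may thus define measures on $[-1,1]$ by
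$$
 \lambda_{\bW}(E)=J(\bW)|\alpha\bPsi|^{-1/2}\big\langle a^{-M/2}1_E(x/\tau)\big\rangle_{\bW}.
$$
Their masses are uniformly bounded, since $a\geq1/\chi$.

The map $\bz\mapsto(\alpha\bPsi)^{-1/2}\bz/\sqrt a$ is a diffeomorphism of the unit sphere with Jacobian $|\alpha\bPsi|^{-1/2}a^{-M/2}$. The coordinate of the image along the unit vector $\bPsi^{-1/2}\by_0/\sqrt\omega$ is $x$. Lemma \ref{lem:jac} therefore gives
$$
 \int_{\mathcal{W}_\tau}\lambda_{\bW}(E)(d\bW)
 \leq\frac{2\pi^{(M-1)/2}}{\Gamma(\frac{M-1}2)}\int_{\tau E}(1-x^2)^{(M-3)/2}dx .
$$
Since $M\geq4$, this implies (\ref{eq:dom}).

The binomial series for $(1-\bz'\bB\bz)^{-M/2-t}$ converges uniformly on the sphere. Using Lemma \ref{lem:mom} and $(2t)!=4^t(\frac12)_t\,t!$, we obtain
$$
 \big\langle a^{-M/2}x^{2t}\big\rangle_{\bW}
 =\frac{(\frac12)_t\,t!}{\omega^t}\sum_{l\geq0}\big(\tfrac M2+t\big)_lZ_{l,t}(\bW^2).
$$
Also,
$$
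 T_{2j}(x)=\sum_{t=0}^je_{jt}x^{2t},\qquad e_{jt}=(-1)^j\frac{(-j)_t(j)_t}{(\frac12)_t\,t!}.
$$
Hence (\ref{eq:disk}) is the series of Lemma \ref{lem:sum} for the even function $F(x)=g(\tau x)$. Items 1--3 follow from (\ref{eq:diskavg}) and Lemma \ref{lem:g}.

To prove (\ref{eq:inner}), take $\zeta=(1-\frac1{2\chi})^{-1}\geq e^{1/(2\chi)}$. Then $1-\zeta\bz'\bB\bz=\zeta(a-\frac1{2\chi})\geq a/2$, and so
$$
 \frac{(\bc'\bz)^{2t}}{(\omega\tau^2)^t}\sum_{l>p'}\frac{(\frac M2+t)_l}{l!}(\bz'\bB\bz)^l
 \leq a^t\zeta^{-p'}\Big(\frac a2\Big)^{-M/2-t}\leq2^t(2\chi)^{M/2}\zeta^{-p'} .
$$
It remains to note that $\sum_t|e_{jt}|2^t=|T_{2j}(i\sqrt2)|\leq(\sqrt2+\sqrt3)^{2j}\leq10^j$.
\end{proof}

For analytic generators, both theorems reach an error $\varepsilon$ with polynomials $Z_{l,t}$ of degree $O(\log(1/\varepsilon))$, where the constant depends on the model and the region. For normal scale mixtures the Chebyshev step can be avoided and the constants made explicit.

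\begin{thm}\label{th:mix}
Suppose that $h(q)=E[(\Lambda/2\pi)^{M/2}e^{-\Lambda q/2}]$ for a random variable $\Lambda>0$, and put $\gamma_t=E[(\Lambda/2)^te^{-\omega\Lambda/2}]$. At every point, and with non negative terms,
\begin{align}
 f_{\bD}(\bD)&=\frac{J(\bD)}{|\bPsi|^{1/2}}\sum_{l,t\geq0}(-1)^l
 h^{(l+2t)}(\omega+\alpha\tr\bD^2)\,Z_{l,t}(\alpha\bD^2),\label{eq:mixcone}\\
 f_{\bW}(\bW)&=\frac{J(\bW)}{2\pi^{M/2}|\alpha\bPsi|^{1/2}}\sum_{l,t\geq0}
 \Gamma\big(\tfrac M2+l+t\big)\,\gamma_t\,Z_{l,t}(\bW^2).\label{eq:mixdisk}
\end{align}
If only the terms with $l+t\leq p$ are kept, the relative error is at most
\begin{enumerate}
\item $4^{-p}\exp(2\alpha\tr\bD^2+\omega/2)$ for the Gaussian cone density;
\item $2^M\exp\{2\omega-p/(2\chi)\}$ for the Gaussian disk density;
\item $2^{M/2}(4/\eta)^{(M+\nu)/2}\exp\{-\eta p/(2\chi)\}$ for the Student disk density with $\nu$ degrees of freedom, where $\eta=\nu/(\nu+\omega)$.
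\end{enumerate}
\end{thm}

\begin{proof}
Put $q_0=\omega+\alpha\tr\bD^2$, $A_1=\alpha\by'\bB\by/2\geq0$ and $A_2=\sqrt\alpha\,|\bc'\by|$. By (\ref{eq:Q}) and symmetry,
$$
 \langle e^{-\Lambda Q/2}\rangle_{\bD}
 =e^{-\Lambda q_0/2}\big\langle e^{\Lambda A_1}\cosh\Lambda A_2\big\rangle_{\bD}
 =e^{-\Lambda q_0/2}\sum_{l,t}\Big(\frac\Lambda2\Big)^{l+2t}Z_{l,t}(\alpha\bD^2).
$$
All terms are non negative. Multiplying by $(\Lambda/2\pi)^{M/2}$ and taking expectations gives (\ref{eq:mixcone}). Formula (\ref{eq:mixdisk}) follows from (\ref{eq:versions}), Tonelli's theorem and
$$
 \int_0^\infty r^{M-1}(\alpha r^2)^ke^{-\Lambda\alpha r^2/2}dr
 =\frac{\Gamma(M/2+k)}{2\alpha^{M/2}(\Lambda/2)^{M/2+k}},\qquad k=l+t .
$$

For any $\zeta>1$, the omitted terms total at most $\zeta^{-p}$ times the full series weighted by $\zeta^{l+t}$. We bound the ratio of the weighted to the unweighted series before averaging over $\bV$ and $\bH$. A uniform bound on this ratio survives the averaging.

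For item 1, take $\zeta=4$. The ratio is
$$
 \frac{e^{4A_1}\cosh2A_2}{e^{A_1}\cosh A_2}\leq e^{3A_1+A_2},
$$
and we have $A_1\leq\frac12\alpha\tr\bD^2$ and $A_2\leq\frac12(\omega+\alpha\tr\bD^2)$.

For the disk, let $R(s)=\sum_t\Gamma(\frac M2+t)\gamma_t(4s)^t/(2t)!$. Summing first over $l$, the weighted series at a unit vector $\bz$ equals
$$
 (1-\zeta\bz'\bB\bz)^{-M/2}\,R\Big(\frac{\zeta(\bc'\bz)^2}{1-\zeta\bz'\bB\bz}\Big).
$$
With $a=1-\bz'\bB\bz$, this is at least $a^{-M/2}R(0)$ for $\zeta=1$. Now take $\zeta=(1-\epsilon/\chi)^{-1}$ with $0<\epsilon\leq\frac12$. Then $1-\zeta\bz'\bB\bz\geq\zeta(1-\epsilon)a$, while $(\bc'\bz)^2\leq\omega a$ by the Cauchy--Schwarz inequality. The relative error is therefore at most
\begin{equation}\label{eq:rel}
 2^{M/2}e^{-\epsilon p/\chi}\,\frac{R(\omega/(1-\epsilon))}{R(0)} .
\end{equation}

In the Gaussian case $\gamma_t/\gamma_0=2^{-t}$. If $U$ is chi-squared with $M$ degrees of freedom, then
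$$
 R(s)/R(0)=E\cosh\sqrt{sU}\leq Ee^{s+U/4}=2^{M/2}e^s .
$$
Taking $\epsilon=\frac12$ gives item 2.

In the Student case $\nu\Lambda$ is chi-squared with $\nu$ degrees of freedom, so $\gamma_t/\gamma_0=(\frac\nu2)_t(\nu+\omega)^{-t}$. The arithmetic--geometric mean inequality gives $4^t(\frac M2)_t(\frac\nu2)_t\leq(\frac{M+\nu}2)_{2t}$. Hence, for $b=s/(\nu+\omega)<1$,
$$
 R(s)/R(0)\leq(1-\sqrt b)^{-(M+\nu)/2}.
$$
With $\epsilon=\eta/2$ and $s=\omega/(1-\epsilon)$, we get $b=(1-\eta)/(1-\eta/2)\leq1-\eta/2$. Thus $1-\sqrt b\geq\eta/4$, which proves item 3.
\end{proof}

\begin{cor}\label{cor:cost}
Fix $K$ and let $0<\varepsilon<1$. For every $\bmu$ and $\bPsi$, the Gaussian disk density is given with relative error at most $\varepsilon$, uniformly on the disk, by the terms of (\ref{eq:mixdisk}) of degree at most
$$
 p=\big\lceil2\chi\{M+2\omega+\log(1/\varepsilon)\}\big\rceil .
$$
Given the quantities (\ref{eq:Bc}), the required $Z_{l,t}$ are computed in a number of arithmetic operations polynomial in $N$, $\chi$, $\omega$ and $\log(1/\varepsilon)$.
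\end{cor}

\begin{proof}
Combine item 2 of Theorem \ref{th:mix} with Lemma \ref{lem:rec}, noting that $n\leq K$.
\end{proof}

These counts refer to exact arithmetic. We make no claim about floating point stability, or about polynomial cost when $n$ grows.

As a check, take $\bPsi=\sigma^2\bI_M$. Then $\bB=\mathbf{0}$ and $\Phi=\etr(\xi\bT\bmu'\bmu/\sigma^2)$, so only $l=0$ occurs, with
$$
 Z_{0,t}(\bS)=\sum_{\kappa\vdash t}
 \frac{C_\kappa(\bmu'\bmu/\sigma^2)\,C_\kappa(\bS)}{t!\,(\frac12m)_\kappa\,C_\kappa(\bI_n)} .
$$
Since $(\frac12m)_\kappa C_\kappa(\bI_n)=(\frac12n)_\kappa C_\kappa(\bI_m)$, formula (\ref{eq:mixcone}) reduces to the isotropic cone density of \citet[Corollary 2.1]{DC10}.

\section{Central Case}\label{sec:central}

When $\bmu=\mathbf{0}$, we have $\Phi=|\bI-\tT\bB|^{-1/2}$, and only the terms $t=0$ remain in Theorem \ref{th:cone}. The disk density does not depend on $h$, as \citet[Corollary 3.2]{DC10} observed in their model. The next result evaluates the Stiefel integral left in their formula, for every $\bPsi$ and either parity of $M$.

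\begin{cor}
If $\bmu=\mathbf{0}$, then for every generator
$$
 f_{\bW}(\bW)=\frac{J(\bW)}{2\pi^{M/2}|\alpha\bPsi|^{1/2}}
 \sum_{l\geq0}\Gamma\big(\tfrac M2+l\big)Z_{l,0}(\bW^2).
$$
Stopping at $l=p$ gives a relative error of at most $2^{M/2}e^{-p/(2\chi)}$.
\end{cor}

\begin{proof}
For a unit vector $\bz$ and $a=1-\bz'\bB\bz$,
$$
 \int_0^\infty r^{M-1}h(\alpha ar^2)\,dr=\frac{\Gamma(M/2)}{2(\pi\alpha a)^{M/2}}
$$
whatever the generator. By (\ref{eq:versions}) we may therefore take $h$ Gaussian. Now use (\ref{eq:mixdisk}) and (\ref{eq:rel}) with $\omega=0$ and $\epsilon=\frac12$.
\end{proof}

\section{Example: Planar Figures}\label{sec:planar}

Let $K=2$ and $N\geq3$, so that $n=2$ and $m=N-1$. For an arbitrary scatter matrix, the operation count of Lemma \ref{lem:rec} is $O(N^3p^4+p^5)$.

First consider a figure distributed uniformly in an ellipsoid, that is, $h=\Gamma(\frac M2+1)\pi^{-M/2}1_{[0,1]}$, with $\omega>1$. The series based on derivatives of $h$ vanish identically in this case. From (\ref{eq:g}), with $w=\{1-\omega(1-x^2)\}_+^{1/2}$,
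$$
 g(x)=\frac{\Gamma(M/2)}{4\pi^{M/2}}\Big\{(\sqrt\omega|x|+w)^M-(\sqrt\omega|x|-w)^M\Big\}.
$$
By Theorem \ref{th:disk} with $\tau=1$, the series (\ref{eq:disk}) converges to the disk density uniformly on the whole disk.

Next consider the separable model $\bPsi=\bI_2\otimes\bSig$, where the average in (\ref{eq:avg}) has a closed form. For a symmetric $\bG:2\times2$, let $\delta(\bG)=G_{11}-G_{22}+2iG_{12}$. Its modulus is the difference of the eigenvalues of $\bG$.

\begin{lem}\label{lem:planar}
Let $\bB=\bI_2\otimes\bB_0$, $\bc=\vect\bC$ and $\bF(s)=s\,\bC'(\bI-s\bB_0)^{-1}\bC$. If $\bT$ has small eigenvalues $s_1,s_2$, then
\begin{equation}\label{eq:planar}
 \int_{O(2)}\Phi(\bH'\bT\bH,\xi)(d\bH)
 =I_0\Big(\frac\xi2\big|\delta(\bF(s_1)-\bF(s_2))\big|\Big)
 \prod_{j=1}^2\frac{\etr\{\frac\xi2\bF(s_j)\}}{|\bI-s_j\bB_0|^{1/2}},
\end{equation}
where $I_0$ is the modified Bessel function.
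\end{lem}

\begin{proof}
Write $\bH'\bT\bH=\sum_js_j\mathbf{e}_j\mathbf{e}_j'$, where $(\mathbf{e}_1,\mathbf{e}_2)$ is a uniform orthonormal frame. The determinant in (\ref{eq:Phi}) is $\prod_j|\bI-s_j\bB_0|$, and the exponent is
$$
 \xi\sum_j\mathbf{e}_j'\bF(s_j)\mathbf{e}_j
 =\frac\xi2\tr\{\bF(s_1)+\bF(s_2)\}+\frac\xi2\big|\delta(\bF(s_1)-\bF(s_2))\big|\cos\theta
$$
for a uniform angle $\theta$. Averaging over $\theta$ gives the result.
\end{proof}

By (\ref{eq:avg}), $Z_{l,t}$ is obtained from the part of (\ref{eq:planar}) of degree $t$ in $\xi$ and degree $l+t$ in $(s_1,s_2)$, by dividing its $C_\kappa$ component by $(\frac12m)_\kappa$. The same formula shows what can be estimated from cone data.

\begin{cor}
In the planar Gaussian model with $\bPsi=\bI_2\otimes\bSig$, the pairs $(\bmu,\bSig)$ and $(\bmu^*,\bSig^*)$ give the same cone density if and only if $\bSig^*=\bU\bSig\bU'$ and $\bmu^*=\bU\bmu\bH$ for some $\bU\in O(m)$ and $\bH\in O(2)$.
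\end{cor}

\begin{proof}
Sufficiency holds because $\bU\bY\bH$ and $\bY$ have the same singular values. Conversely, for small $\bT$ the cone density determines
$$
 L(s_1,s_2)=E\int_{O(2)}\etr(\tfrac12\bH'\bT\bH\bY'\bY)(d\bH).
$$
By Gaussian integration, $L$ is (\ref{eq:planar}) with $\bB_0=\bSig$, $\bC=\bmu$ and $\xi=\frac12$.

Let $\bSig=\sum_j\sigma_j\bP_j$ be the spectral decomposition, with distinct $\sigma_j$. Put $\mathbf{A}_j=\bmu'\bP_j\bmu$ and $\delta_j=\delta(\mathbf{A}_j)$. Then
$$
 \frac{d}{ds}\log L(s,s)=\sum_j\Big\{\frac{\sigma_j\rank\bP_j}{1-s\sigma_j}
 +\frac{\tr\mathbf{A}_j}{2(1-s\sigma_j)^2}\Big\}.
$$
This rational function determines every $\sigma_j$, $\rank\bP_j$ and $\tr\mathbf{A}_j$, and hence the product in (\ref{eq:planar}). Since $I_0$ is strictly increasing on $[0,\infty)$, $L$ also determines
$$
 \frac{|\delta(\bF(s_1)-\bF(s_2))|^2}{(s_1-s_2)^2}
 =\sum_{j,k}\operatorname{Re}(\delta_j\bar\delta_k)\,\psi_{jk}(s_1)\psi_{jk}(s_2),
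$$
where $\psi_{jk}(s)=\{(1-s\sigma_j)(1-s\sigma_k)\}^{-1}$.

The products $\psi_{jk}(s_1)\psi_{jk}(s_2)$, $j\leq k$, are linearly independent. Indeed, only the pair $(j,j)$ gives a double pole at $s_1=1/\sigma_j$. Among the pairs with distinct indices, only $(j,k)$ gives poles at both $s_1=1/\sigma_j$ and $s_2=1/\sigma_k$. The numbers $\operatorname{Re}(\delta_j\bar\delta_k)$ are thus determined, and so are the $\delta_j$, up to a common rotation or reflection of the plane.

Each such map is induced by a conjugation $\bG\mapsto\bH'\bG\bH$. Hence $\mathbf{A}_j^*=\bH'\mathbf{A}_j\bH$ for one $\bH\in O(2)$ and all $j$. The columns of $\bP_j\bmu\bH$ and $\bP_j^*\bmu^*$ then have equal Gram matrices and lie in eigenspaces of equal dimension. An isometry between these eigenspaces carries the first matrix to the second, and the direct sum of these isometries is $\bU$.
\end{proof}

In particular, when $\bSig=\sigma^2\bI_m$, cone data identify $\sigma$ and the two singular values of $\bmu$, and nothing else. Likelihood inference based on the cone or disk density should be carried out modulo these symmetries.

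\end{document}
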